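\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\mathbf e}

\title{Completion of existing binary block sensing matrices\\
to optimal ones, with bounds polynomial in the\\ column weight for fixed overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary sensing matrices with $k$ row blocks of size $N$, in which
each column has a single one in every block and two columns overlap in at most
$r<k$ places. Such a matrix has at most $N^{r+1}$ columns. We show that for
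every $r$ there is a constant $C$ with the following property. If $N\ge k^C$
and any $r$ rows have ones in at most $k^{-C}N$ common columns, then the matrix
can be completed to one with exactly $N^{r+1}$ columns. As an application,
every such matrix of block size $n$ is contained in an optimal one of each
block size $N\ge k^Cn$, while a factor $k-r$ is necessary in general. These
results follow from a clique decomposition theorem for nearly complete,
balanced $k$-partite hypergraphs of fixed uniformity, in which the order and
degree requirements are both polynomial in $k$. The proof is probabilistic,
and $C$ is not computed.
\end{abstract}

\section{Introduction}

Compressed Sensing (CS) recovers a sparse vector from a small number of linear
measurements. Binary matrices of low density are attractive for this purpose,
since they are cheap to store and to apply. A convenient class consists of the
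matrices with $k$ row blocks of size $N$, in which every column has a single
$1$ in each block and two columns have at most $r$ ones in common, where
$1\le r<k$. We call them \emph{$(k,N,r)$-matrices}. A column is determined by
its first $r+1$ blocks, so there are at most $N^{r+1}$ columns. We call the
matrix \emph{optimal} when this number is attained. Optimal matrices are
equivalent to MDS codes, and to orthogonal arrays of index one and strength
$r+1$.

R. DeVore \cite{devore} has obtained optimal matrices from polynomials over a
finite field. P. Sasmal, R. R. Naidu, C. S. Sastry and P. V. Jampana
\cite{source} have proposed building new matrices from existing ones: from
block sizes $n$ and $n'$ they obtain block size $nn'$, and thereby more general
row sizes. Their procedure is the product of MacNeish and Bush \cite{bush},
and it has two limitations. For given $k$ and $r$, the product is optimal only
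when both inputs are already optimal. Moreover, when the inputs are DeVore's
matrices, $k$ cannot exceed the smallest prime power in the factorization of
the block size (see also \cite{ges}). We ask how far both limitations can be
removed. Given an \emph{arbitrary} existing matrix, for which block sizes is it
part of an optimal one?

For fixed $k$ and very large $N$, the answer is known from design theory.
V. N. Potapov \cite{potapov} has embedded every code in an MDS code over some
larger alphabet. For $r=1$, B. Barber et al.\ \cite{bklot}, together with
R. Montgomery \cite{montgomery}, have completed every matrix with at most
$cN/k^3$ ones in a row, where $c>0$ is absolute and $N$ exceeds an unspecified
function of $k$. For general $r$, completion follows from the partite
decomposition theorem of P. Keevash \cite[Theorem 1.7]{keevash2}, whose
hypotheses force $N$ to be at least doubly exponential in $k$. His later bound
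for non-partite designs \cite{keevash3} is exponential in a power of $k$. When
no columns are prescribed, there are also direct constructions, such as those
of S. Chowla, P. Erd\H{o}s and E. G. Straus \cite{ces} for $r=1$ and $N$
polynomial in $k$, and of J. L. Blanchard \cite{blanchard} for $r\ge2$.

The dependence on $k$ matters for CS. The coherence is at most $r/k$, so a
block size exponential in $k$ certifies only logarithmic sparsity. We obtain a
polynomial dependence.

\begin{theorem}\label{thm:main}
For every $r\ge1$ there is $C=C(r)$ such that the following hold for all $k>r$.
\begin{enumerate}
\item[(a)] Let $N\ge k^C$, and let $\Psi$ be a $(k,N,r)$-matrix in which any
$r$ rows have ones in at most $k^{-C}N$ common columns. Then columns can be
appended to $\Psi$ so as to give an optimal $(k,N,r)$-matrix.
\item[(b)] Let $\Psi$ be any $(k,n,r)$-matrix and let $N\ge k^Cn$. After each
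block is padded with $N-n$ zero rows, $\Psi$ can be completed to an optimal
$(k,N,r)$-matrix.
\end{enumerate}
\end{theorem}

Our contributions are the following:
\begin{itemize}
\item Completion and embedding with bounds polynomial in $k$, and with no
arithmetic condition on $N$. To our knowledge, the polynomial threshold in (a)
is new even for $r=1$, that is, for mutually orthogonal partial Latin squares.
\item A decomposition theorem with the same bounds for all nearly complete,
balanced $k$-partite hypergraphs (Theorem \ref{thm:good}).
\end{itemize}
A standard count (Proposition \ref{prop:lower}) shows that $C\ge1$ is
necessary. For fixed $r$, therefore, only the value of the exponent can be
improved.

The paper has six sections. Section 2 fixes the terminology. Section 3 gives
the completion procedure when $N$ is a power of a prime close to $k$, and
Section 4 extends it to general block sizes. Ternary matrices and concluding
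remarks occupy the last two sections.

\section{Basics of Compressed Sensing and block matrices}

The coherence $\mu$ of a matrix is the largest absolute inner product of two
distinct normalized columns. After normalization, the matrix has the Restricted
Isometry Property (RIP) of order $h$ with constant $(h-1)\mu$, provided this
number is below $1$ \cite{bourgain}. A $(k,N,r)$-matrix thus has density $1/N$,
coherence at most $r/k$, and RIP of every order $h<k/r+1$.

\subsection{Words, faces and edges}

Recording the place of the $1$ in each block turns a column into a word of
length $k$ over an alphabet $V$ of size $N$. Put $t=r+1$. We also need shorter
words and smaller overlaps, so let
\[
1\le s\le t,\qquad s\le \ell\le k .
\]
A \emph{word} is an element of $V^\ell$. A \emph{face} $g$ is an element of
$V^S$ for some $S\subseteq[\ell]=\{1,\dots,\ell\}$, and its size is $|g|=|S|$.
A word contains each of its restrictions. An \emph{edge} is a face of size $s$,
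and $K$ is the set of all edges. Sets are identified with their indicator
functions.

For a multiset $\cP$ of words, $\partial\cP(e)$ is the number of its words
containing the edge $e$. We call $\cP$ a \emph{packing} if $\partial\cP\le1$.
For $s=t$ and $\ell=k$, packings are the $(k,N,r)$-matrices, and optimality
means $\partial\cP=K$.

A \emph{line} consists of the $N$ faces obtained from one face by adding a
symbol in one specified further position. A function on faces is
\emph{$\theta$-bounded} if its absolute values sum to at most $\theta N$ on
every line. A multiset $\cP$ of words is $\theta$-bounded if $\partial\cP$ is.
In that case each face $g$ with $|g|<s$ lies in at most $\theta N^{s-|g|}$ of
its words.

A function on edges is \emph{balanced} if, for every face of size $s-1$, it has
the same sum on all $\ell-s+1$ lines obtained from that face. Both $K$ and
every $\partial\cP$ are balanced. An \emph{obstacle} is a set of faces with
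sizes in $\{s+1,\dots,2t\}$, and a word \emph{avoids} it if it contains none of
these faces.

We say that $N$ is \emph{$\theta$-good} (for the given $k$ and $t$) if the
following holds for all $s$ and $\ell$ as above:
\begin{quote}
For every balanced $\theta$-bounded set $L$ of edges and every $\theta$-bounded
obstacle $X$, there is a packing $\cP$ avoiding $X$ with
$\partial\cP=K\setminus L$.
\end{quote}
Such a $\cP$ is a decomposition of the $\ell$-partite $s$-uniform hypergraph
$K\setminus L$ into cliques of order $\ell$. Balance is necessary for it to
exist.

\subsection{Conventions and quoted results}

Constants in $O(\cdot)$ depend only on $t$. For $0<y\le1/2$, a hypothesis
$x\ll y$ means $x\le y^C$ for a sufficiently large $C=C(t)$. Small parameters
introduced within a proof are fixed powers of the given ones. Besides
Hoeffding's inequality and Bertrand's postulate, we use three known results.
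\begin{enumerate}
\item \emph{Local lemma} \cite{mr}. Suppose that each of finitely many events
has probability at most $1/8$, and is mutually independent of all the others
except a set of total probability at most $1/4$. Then with positive probability
none of them occurs.
\item \emph{Beck--Fiala rounding} \cite{bf}. If each column of a $0$--$1$
matrix $A$ has at most $D$ ones, then the entries of any real vector $x$ can be
rounded up or down to give an integer vector $x'$ with
$\|A(x-x')\|_\infty\le D$.
\item \emph{Primes in short intervals} \cite{bhp}. For all large $x$, there is
a prime in $[x-x^{0.525},x]$.
\end{enumerate}

\section{Construction procedure}

In this section we show that large powers of a prime close to $k$ are good.
Fix a prime $q\in[k,2k]$, put $F=\mathbb F_q$, and fix distinct
$\alpha_1,\dots,\alpha_\ell\in F$.

Suppose that $V=F^D$. The \emph{template} $\cC$ is the Reed--Solomon code
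$V[x]_{<s}$, where a polynomial is identified with its word of values at the
$\alpha_i$. Each edge $e$ lies in a unique word $\tau(e)\in\cC$. An
\emph{$F$-line} in $V^S$ is a set $\{(z_i+\lambda_iy)_{i\in S}:y\in V\}$ with
$0\ne\lambda\in F^S$. A subset of $\cC$ is \emph{$\theta$-thin} if it has at
most $\theta N$ words on each $F$-line contained in $\cC$. Every template word
lies on at most $q^s$ such $F$-lines, and the template words containing a given
face of size $s-1$ form one of them.

The plan is to discard the template words that meet $L$ or $X$, and to repair
the damage. Step-1 provides a tool for placing new symbols. Step-2 writes the
uncovered edges as a signed sum of words, and Step-3 makes this a difference of
two packings. Step-4 inserts the negative packing into the template, where it
can be exchanged for the positive one. The first three steps hold for every
alphabet.

This scheme of template, integral decomposition and exchanges is due to Keevash
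\cite{keevash1,keevash2}, and Step-3 adapts his splitting and elimination
\cite{keevash3}. Step-4 is modelled on his cascades and on the switching of
subcodes in \cite{potapov}. Two features give polynomial bounds here. Every
subcode that we switch lives over a space of dimension at most $s$, whatever
$k$ is. Also, the template covers almost everything, so no random approximate
decomposition is needed.

\subsection*{Step-1: Placing new symbols}

The first lemma is a routine consequence of the local lemma. Similar devices
are used in refined absorption \cite{dkp}.

\begin{lemma}\label{lem:select}
Consider finitely many independent experiments. Each succeeds with probability
at least $1/2$ and claims a set of at most $M$ resources. Suppose that each
resource $\rho$ has a positive integer capacity $c_\rho$, and that the expected
number of experiments claiming it is at most $c_\rho/(16M)$. Then there is an
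outcome in which all experiments succeed and no capacity is exceeded.
\end{lemma}

\begin{proof}
Condition each experiment on success, which at most doubles the expectations.
Divide $\rho$ into $c_\rho$ slots, and let each claim choose a slot uniformly.
A slot receives at most $1/(8M)$ claims in expectation. If $A_{ij}$ is the
event that experiments $i$ and $j$ share a slot, then
$\sum_j\Pr(A_{ij})\le1/8$ for each $i$. Since $A_{ij}$ is mutually independent
of the events involving neither $i$ nor $j$, the local lemma applies.
\end{proof}

A \emph{gadget} is a set of formal words, whose entries are symbols of $V$ or
variables. Each variable belongs to one gadget and one position, and has a
\emph{range}, which is $V$ unless stated otherwise. A face of a formal word is
\emph{new} if it contains a variable.

\begin{lemma}\label{lem:gadget}
Let $\theta,1/N\ll\eta\le1/k$. Consider a family of gadgets, each with at most
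$1/\eta$ words and with all ranges of size at least $\eta N$. Suppose that each
variable-free face $g$ with $|g|<s$ occurs in at most $\theta N^{s-|g|}$
gadgets. Let $X$ be a $\theta$-bounded set of faces with sizes in
$\{s,\dots,2t\}$. Then the variables can be given values in their ranges so
that:
\begin{enumerate}
\item[(i)] no new face lies in $X$;
\item[(ii)] distinct new edges receive distinct values;
\item[(iii)] the resulting multiset of words is $\eta$-bounded.
\end{enumerate}
If $V=F^D$ and $\cT\subseteq\cC$ is $\theta$-thin, we can also ensure that:
\begin{enumerate}
\item[(iv)] $\tau$ maps the new edges injectively onto an $\eta$-thin set
disjoint from $\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all values independently and uniformly. A gadget succeeds if it
satisfies (i) and (ii) by itself and, in case (iv), its new edges lie in
distinct template words outside $\cT$.

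By exposing one variable last, we see that a new face lies in $X$ with
probability at most $\theta/\eta$. The same bound holds for $\tau(e)\in\cT$,
where $e$ is a new edge. Now take two distinct new edges of a gadget. If their
formal entries differ in a common position, those entries receive equal values
with probability at most $1/(\eta N)$. Otherwise their union has more than $s$
entries, one of them a variable, and it lies in a template word with
probability at most $1/(\eta N)$. A gadget has $\eta^{-O(1)}$ faces of size at
most $2t$, so it succeeds with probability at least $1/2$.

Let a gadget claim the values of its new edges, each of capacity $1$, and the
values of all its faces of size $s-1$, each of capacity
$\lfloor\eta^2N\rfloor$. Summing over the possible variable-free parts $g$, the
expected number of claims on an edge $z$ is at most
\[
\sum_{g\subsetneq z}\theta N^{s-|g|}\,\eta^{-1}(\eta N)^{-(s-|g|)}
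\le\theta\eta^{-O(1)} .
\]
The corresponding sum for a face of size $s-1$ is at most
$\theta\eta^{-O(1)}N$.

In case (iv), a gadget also claims the template words of its new edges, each of
capacity $1$, and the $F$-lines in $\cC$ through these words, each of capacity
$\lfloor\eta^{t+2}N\rfloor$. The bound for edges gives expectations at most
$\theta\eta^{-O(1)}$ and $\theta\eta^{-O(1)}N$, respectively.

Each gadget claims $\eta^{-O(1)}$ resources, so Lemma \ref{lem:select} applies.
A gadget has at most $\eta^{-1}$ words and $\eta^{-t-1}$ new edges, so the
capacities give (ii)--(iv).
\end{proof}

\subsection*{Step-2: A signed sum of words}

We use the octahedra of Graver and Jurkat \cite{gj}. On a product of $d\le t$
sets, and for $R\subseteq[d]$, an \emph{$R$-octahedron} is a function
\[
\pm\bigotimes_{i\in R}(\e_{x_i}-\e_{y_i})\otimes\bigotimes_{i\notin R}\e_{x_i},
\]
where $\e_x$ is the indicator of $x$. Its $2^{|R|}$ terms are its
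\emph{corners}. We omit $R$ when $R=[d]$. In a list of octahedra, the
\emph{load} of a point, or of an axis-parallel line, is the number of corners
on it, counted with multiplicity. A function is \emph{null in direction $i$} if
it sums to zero on every line in that direction, and \emph{null} if this holds
for all $i$.

Given maps $\pi_i$ on the coordinate sets, write $\pi_iJ$ for the push-forward
of $J$ in coordinate $i$. This operation preserves nullity, and
\begin{equation}\label{eq:fold}
J=\pi_1\cdots\pi_dJ+\sum_{i=1}^d(1-\pi_i)J^{(i)},\qquad
J^{(i)}=\pi_1\cdots\pi_{i-1}J .
\end{equation}
Note that $1-\pi_i$ turns a $([d]\setminus\{i\})$-octahedron into an
octahedron.

\begin{lemma}\label{lem:dense}
Let $J$ be a null integer function on $[n]^d$, with $d\le t$, whose absolute
values sum to at most $bn$ on every line, where $b\ge1$. Then $J$ is a sum of
octahedra in which each point $z$ has load at most $|J(z)|+O(b)$.
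\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. There are two
operations.

\emph{Rounding.} Nullity gives
$J=\sum_zJ(z)\bigotimes_i(\e_{z_i}-\e_{a_i})$ for every $a\in[n]^d$. Average
over $a$, drop the zero terms, and absorb the signs into the octahedra. This
expresses $J$ as a nonnegative real combination of octahedra, with weighted
load at most $|J(z)|+2^db$ at $z$. Apply Beck--Fiala rounding to the
coefficients, with one row for the positive corners and one for the negative
corners at each point. We obtain a sum of octahedra with loads at most
$|J(z)|+O(b)$, and a null remainder with entries at most $2^{d+1}$ in absolute
value.

\emph{Folding.} Let $J'$ be null on $A^d$ with entries $O(1)$, and let all the
$\pi_i$ equal one map $A\to A'$ with fibres of size at most $2$. Each slice of
$J'^{(i)}$ obtained by fixing coordinate $i$ is null on $(A\cup A')^{d-1}$ and
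has entries $O(1)$. By induction and \eqref{eq:fold}, the function
$J'-\pi_1\cdots\pi_dJ'$ is a sum of octahedra on $(A\cup A')^d$ with point
loads $O(1)$.

Take disjoint sets $A_0=[n],A_1,A_2,\dots$ of sizes $\lceil n/2^j\rceil$,
stopping at size $1$. Round $J$. Then, for $j=0,1,\dots$, fold the remainder
from $A_j$ to $A_{j+1}$ and round it again. The last remainder is null on a
single point, and so it is zero. Stage $j$ uses only $A_j\cup A_{j+1}$, so these
stages together put load $O(1)$ on each point. Finally, map $\bigcup_jA_j$ onto
$A_0$, fixing $A_0$, with fibres of size $O(1)$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $b\ge1$, $\theta\ll\eta\le1/2$ and $1/N\ll\eta/b$. Let $J$ be a
$\theta$-bounded integer function on $V_1\times\dots\times V_d$, where $d\le t$
and $|V_i|=N$. Suppose that $|J|\le b$ and that $J$ is null in each direction
of $R$. For $i\in R$, enlarge $V_i$ by a set $U_i$ of $N$ auxiliary symbols.
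Then $J$ is a sum of $R$-octahedra such that:
\begin{enumerate}
\item[(a)] every line has load at most $\eta N$;
\item[(b)] every point has load at most $b\eta^{-O(1)}$;
\item[(c)] every point $z$ without auxiliary symbols has load at most $|J(z)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|R|$, for all $d$ at once. The case $R=\emptyset$ is
trivial.

\textbf{Case 1:} $R=[d]$. Choose $\eta_1\ll\nu\ll\eta$ and put
$n=\lceil\nu N\rceil$. Let $\pi_i$ map $V_i$ into an $n$-subset of $U_i$, with
fibres of size at most $2/\nu$. The functions $J^{(i)}$ and
$\pi_1\cdots\pi_dJ$ have entries at most $(2/\nu)^db$ and absolute line sums at
most $(2/\nu)^d\theta N\le n$. Lemma \ref{lem:dense} decomposes
$\pi_1\cdots\pi_dJ$ with line loads $O(n)\le\eta N/2$.

Regard $J^{(i)}$ as a function on
$U_1\times\dots\times U_{i-1}\times V_i\times\dots\times V_d$. Decompose it by
induction, using $R\setminus\{i\}$ and $\eta_1$. Identify its auxiliary sets
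with the corresponding sets $U_j$, and apply $1-\pi_i$. These two operations
multiply the maximum loads by $O(1/\nu)$. Hence \eqref{eq:fold} gives (a) and
(b). Only the term $i=1$ has corners whose first coordinate is in $V_1$, so (c)
follows by induction as well.

\textbf{Case 2:} $R\ne[d]$. Fix the coordinates outside $R$ in every possible
way, and decompose each resulting slice by Case 1, with $\eta/2$ in place of
$\eta$. Permute each $U_i$ uniformly at random, independently for every $i$ and
every slice. It remains to check (a) for lines in a direction outside $R$.

If such a line has no auxiliary coordinate, its load is at most $\theta N$ by
(c). Otherwise its $N$ points lie in different slices and have independent
loads. Each of these is at most $b\eta^{-O(1)}$, and has mean at most $\eta/2$
by the line bound in its slice. By Hoeffding's inequality, (a) fails for this
line with probability at most $\exp(-N(\eta/b)^{O(1)})$. There are at most
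$d(2N)^d$ lines, so some choice works for all of them.
\end{proof}

When applying this lemma below, we identify $U_i$ with $V_i$. This multiplies
the bounds in (a) and (b) by at most $2^d$.

\begin{lemma}\label{lem:signed}
Let $\theta,1/N\ll\eta\le1/k$. Every balanced $\theta$-bounded set $L$ of edges
equals $\partial\cA^+-\partial\cA^-$ for some $\eta$-bounded multisets of words
$\cA^+$ and $\cA^-$.
\end{lemma}

\begin{proof}
The \emph{level} of an $s$-set $T\subseteq[\ell]$ is the largest $j$ with
$[j]\subseteq T$. Starting with $J=L$, we perform rounds $j=s,s-1,\dots,0$.
Before round $j$, the function $J$ will be balanced, have entries $O(1)$, and
vanish on $V^T$ whenever $T$ has level greater than $j$.

Let $T$ have level $j$ and put $R=T\setminus[j]$. For $i\in R$, the set
$(T\setminus\{i\})\cup\{j+1\}$ has greater level. By balance, $J$ is null on
$V^T$ in direction $i$. Decompose $J$ on $V^T$ by Lemma \ref{lem:sparse},
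discarding zero octahedra. From each $R$-octahedron form a gadget, by extending
all its corners with the same variables in the positions outside $T$. Give each
word the sign of its corner.

The boundary of these signed words equals the octahedron on $V^T$, and cancels
on $V^{T'}$ whenever $R\not\subseteq T'$. The only $s$-set of level at least
$j$ containing $R$ is $T$. Apply Lemma \ref{lem:gadget} to the gadgets of all
sets $T$ of level $j$ together. Its hypothesis follows from the line loads.
Subtract the signed boundaries from $J$. Now $J$ vanishes at level $j$ too. By
Lemma \ref{lem:gadget}(ii), its other entries have changed by at most $2^s$.

Choose $\theta\ll\theta_s\ll\dots\ll\theta_0\ll\eta$. Before round $j$, the
function $J$ is $(\theta+\theta_s+\dots+\theta_{j+1})$-bounded, so the two
lemmas allow the words of that round to be $\theta_j$-bounded. After round $0$
we have $J=0$. Collecting the words by sign proves the lemma.
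\end{proof}

\subsection*{Step-3: A difference of two packings}

A \emph{frame} at a word $c$ is a family $\phi_i(\xi)$, for $i\in[\ell]$ and
$\xi\in F$, in which $\phi_i(0)=c_i$ and all other members are distinct
variables. A polynomial $f\in F[x]$ gives the formal word
$(\phi_i(f(\alpha_i)))_i$. Let $A(c)$ consist of the words of the monic
polynomials of degree $s$, and $B(c)$ of the words of the nonzero polynomials
of degree less than $s$. By interpolation, $B(c)$ covers each new edge of the
frame exactly once, and
\begin{equation}\label{eq:frame}
\partial A(c)=\partial c+\partial B(c).
\end{equation}
Each word of $A(c)\cup B(c)$ has at most $s$ entries from $c$. Hence all its
faces of size greater than $s$ are new.

\begin{lemma}\label{lem:absorb}
Let $\theta,1/N\ll\eta\le1/k$. Let $L$ be a balanced $\theta$-bounded set of
edges and $X$ a $\theta$-bounded obstacle. There are $\eta$-bounded packings
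$\cP$ and $\cQ$ avoiding $X$ with
\[
\partial\cQ=L+\partial\cP .
\]
If $V=F^D$ and $\cT\subseteq\cC$ is $\theta$-thin, we can also ensure that
$\tau$ maps the edges of $\cP$ injectively onto an $\eta$-thin set disjoint
from $\cT$.
\end{lemma}

\begin{proof}
Choose $\eta_0\ll\eta_1\ll\eta_2\ll\eta$, and take $\eta_0$-bounded multisets
$\cA^\pm$ from Lemma \ref{lem:signed}.

\emph{Splitting.} Put a frame at each word $c$ of $\cA^+$ and of $\cA^-$. Apply
Lemma \ref{lem:gadget} to the gadgets $A(c)\cup B(c)$, with parameter $\eta_1$
and forbidden set $L\cup X$. Let $E_1$ be the set of new edges, and put
\[
\cA_1^\pm=\bigcup_{c\in\cA^\pm}A(c)\ \cup\bigcup_{c\in\cA^\mp}B(c).
\]
By \eqref{eq:frame}, $\partial\cA_1^\pm=\partial\cA^\pm+E_1$. Each occurrence
of an edge $c|_T$ in $\cA^\pm$ is now carried by a word of its own in
$\cA_1^\pm$, namely the word of $h_T=\prod_{i\in T}(x-\alpha_i)$ in $A(c)$.

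\emph{Elimination.} As $L\ge0$, we can match all the negative occurrences with
distinct positive occurrences of the same edges. Let $c^+$ and $c^-$ carry a
matched pair, with common edge $e\in V^T$. They differ in every position
outside $T$, since otherwise two new edges from the splitting would coincide.

Put frames at $c^+$ and $c^-$, and identify their variables
$\phi_i(h_T(\alpha_i))$ for each $i\notin T$. Then $A(c^+)$ and $A(c^-)$ have a
common word $w$. The formal edges common to the two frames are exactly the
edges of $w$. Treat the words of both frames as one gadget. Apply Lemma
\ref{lem:gadget} to all these gadgets, with parameter $\eta_2$ and forbidden
set $L\cup E_1\cup X$, and let $E_2$ be the set of new edges.

In $\cA_1^\pm$, replace $c^\pm$ by $(A(c^\pm)\setminus\{w\})\cup B(c^\mp)$. By
\eqref{eq:frame}, each of the two boundaries loses one copy of $e$ and gains
every new edge of the gadget once. Doing this for all pairs gives multisets
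$\cQ$ and $\cP$ with
\[
\partial\cQ=L+E_1+E_2,\qquad \partial\cP=E_1+E_2 .
\]
The three sets on the right are disjoint, so $\cQ$ and $\cP$ are
$\eta$-bounded packings. They avoid $X$ by Lemma \ref{lem:gadget}(i). For the
last assertion, use Lemma \ref{lem:gadget}(iv), first with $\cT$ and then with
$\cT\cup\tau(E_1)$.
\end{proof}

\subsection*{Step-4: Inserting words into the template}

Let $V=F^D$ and let $c$ be any word. Given $a\in\cC$ and $u\in V$, put
\[
\delta_i=c_i-a(\alpha_i)-\alpha_i^su .
\]
For $f\in F[x]_{<s}$, define
\[
Z_f=\{i:f(\alpha_i)=\alpha_i^s\},\qquad
D_f=\operatorname{span}_F\{\delta_i:i\in Z_f\},\qquad
\cC_f=a+fu+D_f[x]_{<s}.
\]
Here $|Z_f|\le s$. If the subcodes $\cC_f$ are pairwise disjoint, we can change
the template in two moves.

\emph{First move.} In every word of $\cC_f$, add $\delta_i$ to entry $i$ for
each $i\in Z_f$. The subcode $\cC_f$ covers exactly once all edges on the sets
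$a(\alpha_i)+f(\alpha_i)u+D_f$. The move permutes each of these sets, so it
preserves the boundary. The word $a+fu$ becomes
\[
w_f=(\psi_i(f(\alpha_i)))_i,\qquad\text{where}\quad
\psi_i(\xi)=\begin{cases}c_i&\text{if }\xi=\alpha_i^s,\\
a(\alpha_i)+\xi u&\text{otherwise.}\end{cases}
\]

\emph{Second move.} Replace the $q^s$ words $w_f$ by the words
$w'_f=(\psi_i(f(\alpha_i)+\alpha_i^s))_i$. On any $s$-set $T$, both families
list the edges $(\psi_i(\xi_i))_{i\in T}$ for $\xi\in F^T$, so the boundary is
again preserved. Moreover $w'_0=c$.

Thus $c$ is inserted by changing at most $q^{s+s^2}$ template words. We now
make many such insertions at once.

\begin{theorem}\label{thm:power}
If $N=q^D$ and $\theta,1/N\ll1/k$, then $N$ is $\theta$-good.
\end{theorem}

\begin{proof}
Let $L$ and $X$ be given, and choose $\theta,1/N\ll\gamma\ll\eta\ll1/k$.

\emph{Relabelling.} Permute the symbols in each position independently at
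random. Consider an $F$-line in $V^S$, with $s\le|S|\le2t$ and
$\lambda_i\ne0$, and expose the permutation in position $i$ last. For each
point of the $F$-line, at most $\theta N$ choices for its symbol in position
$i$ put it in $L\cup X$. The probability that at least
$h=\lceil\gamma N\rceil$ of its points lie in $L\cup X$ is therefore at most
\[
\binom Nh\frac{(\theta N)^h}{N(N-1)\cdots(N-h+1)}
=\frac{(\theta N)^h}{h!}\le2^{-h}.
\]
There are $(kN)^{O(1)}$ such $F$-lines. We may thus assume that each contains
at most $\gamma N$ members of $L\cup X$.

\emph{The words to be inserted.} Let $\cT$ consist of the template words
containing a member of $L\cup X$. It is $k^{O(1)}\gamma$-thin. Hence
$L'=\partial\cT-L$ is a balanced $k^{O(1)}\gamma$-bounded set of edges. Form
$X'$ by adding to $X$ all faces $z\in V^S$, with $s<|S|\le2s$, that satisfy a
relation $\sum_{i\in S}\lambda_iz_i=0$ with all $\lambda_i\in F\setminus\{0\}$.
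This adds at most $q^{2s}$ faces to a line.

Lemma \ref{lem:absorb} gives packings $\cP,\cQ$ avoiding $X'$ with
$\partial\cQ=L'+\partial\cP$. It also ensures that $\tau$ maps the edges of
$\cP$ injectively onto an $\eta$-thin set $\cS$ disjoint from $\cT$. For each
$c\in\cP$, choose $a=\sum_{j<s}a_jx^j$ and $u$ uniformly and independently.

\emph{The subcodes for one word are disjoint.} If $\cC_f$ meets $\cC_{f'}$ with
$f\ne f'$, then $u=\sum_i\lambda_i\delta_i$ for some $\lambda$ supported on
$Z_f\cup Z_{f'}$. That is,
\[
\Big(1+\sum_i\lambda_i\alpha_i^s\Big)u
+\sum_{j<s}\Big(\sum_i\lambda_i\alpha_i^j\Big)a_j=\sum_i\lambda_ic_i .
\]
If some coefficient on the left is nonzero, this has probability $1/N$.
Otherwise $\lambda$ is nonzero and annihilates all polynomials of degree less
than $s$. Its support then has size between $s+1$ and $2s$, and the right side
is nonzero because $c$ avoids $X'$. So the subcodes are disjoint except with
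probability $k^{O(1)}/N$.

\emph{The distribution of the words.} Each word in these subcodes is given by
one of at most $q^{s+s^2}$ expressions
\[
v=a+fu+\sum_{i\in Z_f}g_i\delta_i,\qquad f,g_i\in F[x]_{<s}.
\]
Fix an expression. Each entry of $v$, of its image under the first move, and of
$w'_f$ is a constant plus an $F$-linear combination of
$a_0,\dots,a_{s-1},u$. The coefficients of this combination do not depend on
$c$. A tuple of such entries is uniform on a translate of $E\otimes V$, where
$E$ is the column space of its coefficient matrix. When $E\ne0$, this translate
is a disjoint union of $F$-lines.

Fix an $s$-set $T\supseteq Z_f$. At $a=\tau(c|_T)$ and $u=0$, all $\delta_i$
with $i\in T$ vanish. For this choice,
\begin{equation}\label{eq:special}
\text{both $v$ and its image under the first move equal }\tau(c|_T).
\end{equation}
In particular, $v$ is uniform on $\tau(c|_T)+E\otimes V\subseteq\cC$.

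\textbf{Case 1:} $E=0$. Then $v=\tau(c|_T)$. This word lies in $\cS$, and it
contains no edge of another word of $\cP$.

\textbf{Case 2:} $E\ne0$. Thinness gives $\Pr(v\in\cS\cup\cT)\le2\eta$. Since
$c\mapsto\tau(c|_T)$ is injective, it also gives, for each $v^*\in\cC$,
\begin{equation}\label{eq:demand}
\sum_{c\in\cP}\Pr(v=v^*)\le
\frac{|\cS\cap(v^*+E\otimes V)|}{|E\otimes V|}\le\eta .
\end{equation}

\emph{Avoiding $X$.} Consider a face, of size between $s+1$ and $2t$, of the
image of $v$ under the first move or of some $w'_f$ with $f\ne0$. If it is
nonconstant as a function of $(a,u)$, it lies in $X$ with probability at most
$\gamma$, by the relabelling. A face of $w'_f$ of this size is always
nonconstant, since $f$ has fewer than $s$ roots. A constant face of the image
of $v$ is a face of $\tau(c|_T)$, by \eqref{eq:special}. It is not in $X$,
because $\tau(c|_T)\notin\cT$.

\emph{Conclusion.} Say that the experiment for $c$ succeeds if its subcodes are
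disjoint, its words from Case 2 lie outside $\cS\cup\cT$, and all the faces
just considered lie outside $X$. It fails with probability at most
$k^{O(1)}\eta\le1/2$. Let it claim its words from Case 2, each of capacity $1$.
By \eqref{eq:demand}, Lemma \ref{lem:select} applies.

For the resulting choices, all subcodes of all words $c$ are pairwise disjoint
and miss $\cT$. Perform both moves for every $c$ in $\cC\setminus\cT$. We
obtain a packing which avoids $X$, contains $\cP$, and has boundary
$K-\partial\cT$. Replacing $\cP$ by $\cQ$ changes the boundary to
$K-\partial\cT+L'=K-L$.
\end{proof}

\subsection*{Example}

We illustrate Step-4 with $s=2$, $\ell=q=3$,
$(\alpha_1,\alpha_2,\alpha_3)=(0,1,2)$ and $a=0$. Suppose that $u,c_1,c_2,c_3$
are linearly independent. After the first move, the template contains the nine
words $w_f$, written here as columns:
\[
\begin{pmatrix}
c_1&c_1&c_1&u&u&u&2u&2u&2u\\
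0&c_2&2u&c_2&2u&0&2u&0&c_2\\
0&2u&c_3&c_3&0&2u&2u&c_3&0
\end{pmatrix}.
\]
The second move replaces them by
\[
\begin{pmatrix}
c_1&c_1&c_1&u&u&u&2u&2u&2u\\
c_2&2u&0&2u&0&c_2&0&c_2&2u\\
c_3&0&2u&2u&c_3&0&0&2u&c_3
\end{pmatrix}.
\]
Any two rows display the same nine pairs in both arrays, and the first column
is now $c$. The subcodes contain $3\cdot81+3\cdot9+3=273$ words in all, however
large $N$ is.

\section{An application of the procedure to general block sizes}

We now remove the condition that $N$ is a power of $q$. The first lemma adds a
few symbols to a good alphabet, following the idea of covering down through
links \cite{gklo}. The second multiplies its size by a prime, and is a
completion version of the product in \cite{source}.

\begin{lemma}\label{lem:add}
Let $m$ be $\varepsilon$-good and let $\theta,1/m\ll\varepsilon\le1/k$. Then
every integer $N$ with $m\le N\le(1+\theta)m$ is $\theta$-good.
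\end{lemma}

\begin{proof}
Write the alphabet as a disjoint union $V_0\cup W$ with $|V_0|=m$. Let $L$ and
$X$ be given, and choose $\theta,1/m\ll\gamma\ll\varepsilon$. The
\emph{$W$-part} of a face or word consists of its entries in $W$.

We process the faces $e$ over $W$ with $|e|\le s$ in order of decreasing size,
ending with the empty face. At the turn of $e$, we add words with $W$-part $e$
so as to cover all remaining edges outside $L$ with $W$-part $e$. Call a face
$g$ with $|g|\le s$ \emph{full} if it lies in at least $(\gamma m)^{s-|g|}$ of
the words chosen so far. An edge is thus full exactly when it is covered.

Put $s'=s-|e|$, and consider faces $z$ over $V_0$ on the positions outside $e$.
Define:
\begin{itemize}
\item $L_e$, the set of $z$ with $|z|=s'$ for which $e\cup z$ is full or lies
in $L$;
\item $X_e$, the set of $z$ with $s'<|z|\le2t$ for which $e'\cup z$ is full or
lies in $L\cup X$, for some $e'\subseteq e$.
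\end{itemize}
We will choose words over $V_0$ which avoid $X_e$ and cover exactly once the
faces of size $s'$ outside $L_e$, and no others. We then adjoin $e$ to each of
them. The resulting words agree pairwise in fewer than $s$ positions, avoid
$X$, and contain no edge that is covered already or lies in $L$. It remains to
show that this choice is always possible.

Suppose that the earlier turns have been completed. Let $g=e'\cup z$, where
$e'\subseteq e$, the face $z$ is over $V_0$, and $|g|<s$. We claim that
\begin{equation}\label{eq:load}
g\text{ lies in at most }3(\gamma m)^{s-|g|}\text{ chosen words.}
\end{equation}
Such a word was chosen at the turn of some $e''\supsetneq e'$. A turn with
$|z|\le s-|e''|$ contributes at most $m^{s-|e''|-|z|}$ words. There are at most
$(k\theta m)^j$ choices of $e''$ with $|e''|=|e'|+j$, so these turns contribute
at most $2k\theta m^{s-|g|}\le(\gamma m)^{s-|g|}$ words together. Any other turn
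contributes at most one word, and none once $g$ is full. Those turns contribute
at most $(\gamma m)^{s-|g|}+1$ words, which proves \eqref{eq:load}.

By \eqref{eq:load}, the face $g$ has at most $3\gamma m$ full extensions in any
one position. Hence $L_e$ and $X_e$ are $O(\gamma)$-bounded.

\textbf{Case 1:} $s'=0$. If $e\in L$, nothing is needed. Otherwise we need one
word avoiding $X_e$. A random word fails with probability at most
$k^{O(1)}\gamma<1$.

\textbf{Case 2:} $s'\ge1$. The uncovered edges outside $L$ form a balanced set.
Those containing $e$ have $W$-part exactly $e$, since all larger faces have
been processed. Therefore the complement of $L_e$, and hence $L_e$, is balanced
over $V_0$. The required words exist because $m$ is $\varepsilon$-good.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $m$ be $\varepsilon$-good, where $\varepsilon\le1$, and let $p\ge k$ be
prime. If $\theta,1/m\ll\varepsilon/p$, then $pm$ is $\theta$-good.
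\end{lemma}

\begin{proof}
Take $V=\mathbb F_p\times[m]$, let $L$ and $X$ be given, and choose
$\eta_1\ll\eta_2\ll\varepsilon/p$. Lemma \ref{lem:absorb} gives
$\eta_1$-bounded packings avoiding $X$ with $\partial\cQ=L+\partial\cP$.

At each $c\in\cQ$, put a frame defined over $\mathbb F_p$ in place of $F$. If
$y_i$ is the first coordinate of $c_i$, let the variable $\phi_i(\xi)$ have
range $\{y_i+\xi\}\times[m]$. Apply Lemma \ref{lem:gadget} to the gadgets
$B(c)$, with parameter $\eta_2$ and forbidden set $\partial\cQ\cup X$. Put
$\cR=\bigcup_cB(c)$. Then $L^*=\partial\cQ+\partial\cR$ is the disjoint union
of the edge sets of the frames, and it is $2\eta_2$-bounded.

The boxes $\prod_i(\{f(\alpha_i)\}\times[m])$, for $f\in\mathbb F_p[x]_{<s}$,
have edge sets which partition $K$. A frame meets each box in the edges of
exactly one word. Hence $L^*$ is balanced within every box. Within a box, both
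$L^*$ and $X$ are $\varepsilon$-bounded. Since $m$ is $\varepsilon$-good, we can
decompose $K\setminus L^*$ box by box, avoiding $X$. Adding $\cP$ and $\cR$
gives boundary $K-L^*+\partial\cP+\partial\cR=K-L$.
\end{proof}

\begin{theorem}\label{thm:good}
For each $t\ge2$ there is $C=C(t)$ such that, for all $k\ge t$, every integer
$N\ge k^C$ is $k^{-C}$-good. In particular, a balanced $k$-partite $t$-uniform
hypergraph with parts of size $N\ge k^C$ decomposes into cliques of order $k$,
provided that any $t-1$ vertices from distinct parts have at least
$(1-k^{-C})N$ neighbours in each remaining part.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:power} and Lemma \ref{lem:add}, there is $C_1$ such that
every integer $m$ with
\[
k^{C_1}\le q^D\le m\le(1+k^{-C_1})q^D
\]
for some $D$ is $k^{-C_1}$-good. By \cite{bhp}, there is $C_2$ such that for
every $x\ge k^{C_2}$, the interval $[x/(1+k^{-C_1}),\,x]$ contains a prime
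$p\ge k$.

Given $N\ge k^C$, choose $D$ so that $x=N/q^D$ lies in $[k^{C_2},qk^{C_2})$.
Take such a prime $p$ and put $m=\lfloor N/p\rfloor$. For large $C$, the number
$m$ satisfies the displayed inequalities. As $p\le2k^{C_2+1}$, Lemma
\ref{lem:mult} shows that $pm$ is $k^{-C_3}$-good, where $C_3$ does not depend
on $C$. Finally $0\le N-pm<p$, so Lemma \ref{lem:add} applies once more if $C$
is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), take $s=t=r+1$ and $\ell=k$, and regard the columns of $\Psi$ as a
packing. Its boundary $L$ is balanced and $k^{-C}$-bounded. Theorem
\ref{thm:good}, with the empty obstacle, supplies the missing columns.

For (b), the columns having ones in $r$ given rows must differ in every other
block. There are thus at most $n\le k^{-C}N$ of them, and (a) applies.
\end{proof}

The following classical bound for subdesigns shows how far these results can be
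improved.

\begin{proposition}\label{prop:lower}
If an optimal $(k,n,r)$-matrix, padded with zero rows, can be completed to an
optimal $(k,N,r)$-matrix with $N>n$, then $N\ge(k-r)n$.
\end{proposition}

\begin{proof}
Fix old symbols in positions $1,\dots,r-1$ and an added symbol in position $r$.
Exactly $N$ words contain this face. None of them has two further old symbols,
for it would then share $r+1$ entries with a word of the old matrix. Each of
the $(k-r)n$ old symbols in the remaining positions occurs in one of these $N$
words.
\end{proof}

\noindent\textbf{Remark-1:} Optimal $(k,n,r)$-matrices exist for all primes
$n\ge k$. For $k\ge r+2$, taking $N=(k-r)n-1$ shows that the factor $k^C$ in
Theorem \ref{thm:main}(b) cannot be replaced by a number below $k-r$. It also
shows that $k^{-C}$ in (a) cannot be replaced by a number above $1/(k-r)$. The
case $n=1$ shows that an optimal matrix with $N\ge2$ needs $N\ge k-r$.

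\section{Construction of ternary matrices}

The insertion of a Hadamard matrix, as in \cite{amini} and
\cite[Section 5.2]{source}, carries the result over to ternary matrices. Let
$H$ be a Hadamard matrix of order $k$. For a $(k,N,r)$-matrix $\Psi$, form
$\Psi_H$ by replacing each column with $k$ columns that carry the columns of
$H$ on its support.

\begin{theorem}
Suppose that a Hadamard matrix $H$ of order $k$ exists, and that $N$ and $\Psi$
satisfy the hypotheses of Theorem \ref{thm:main}(a). Then $\Psi_H$ can be
completed to a ternary matrix of size $kN\times kN^{r+1}$, with density $1/N$,
coherence at most $r/k$, and orthogonal rows of equal norm.
\end{theorem}

\begin{proof}
Complete $\Psi$ to an optimal matrix $\Phi$, and take $\Phi_H$. Two columns
with the same support are orthogonal, and any other two overlap in at most $r$
places. Each column of $\Phi$ contributes $k$ times the identity on its support
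to $\Phi_H\Phi_H^T$. Every row of $\Phi$ has $N^r$ ones, so
$\Phi_H\Phi_H^T=kN^rI$.
\end{proof}

\section{Concluding remarks}

For fixed overlap $r$, an existing block sensing matrix of block size $n$ can be
made part of an optimal one of every block size $N\ge k^Cn$. The existing matrix
needs no algebraic structure, and the factorization of $N$ plays no role.

The proof establishes existence and does not give a formula for the added
columns. Its exponent $C(r)$ is large, so it does not improve the order of RIP
that DeVore's matrices attain at prime power block sizes. The best value of
$C(r)$, and whether it can be taken independent of $r$, remain open here.

\begin{thebibliography}{99}\small
\bibitem{amini} A. Amini and F. Marvasti, Deterministic construction of binary,
bipolar and ternary compressed sensing matrices, \emph{IEEE Trans. Inform.
Theory} 57 (2011).
\bibitem{bhp} R. C. Baker, G. Harman and J. Pintz, The difference between
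consecutive primes, II, \emph{Proc. London Math. Soc.} 83 (2001).
\bibitem{bklot} B. Barber, D. K\"uhn, A. Lo, D. Osthus and A. Taylor, Clique
decompositions of multipartite graphs and completion of Latin squares,
\emph{J. Combin. Theory Ser. A} 151 (2017).
\bibitem{bf} J. Beck and T. Fiala, ``Integer-making'' theorems, \emph{Discrete
Appl. Math.} 3 (1981).
\bibitem{blanchard} J. L. Blanchard, A construction for orthogonal arrays with
strength $t\ge3$, \emph{Discrete Math.} 137 (1995).
\bibitem{bourgain} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and
D. Kutzarova, Explicit constructions of RIP matrices and related problems,
\emph{Duke Math. J.} 159 (2011).
\bibitem{bush} K. A. Bush, A generalization of a theorem due to MacNeish,
\emph{Ann. Math. Statist.} 23 (1952).
\bibitem{ces} S. Chowla, P. Erd\H{o}s and E. G. Straus, On the maximal number
of pairwise orthogonal Latin squares of a given order, \emph{Canad. J. Math.}
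12 (1960).
\bibitem{dkp} M. Delcourt, T. Kelly and L. Postle, Clique decompositions in
random graphs via refined absorption, arXiv:2402.17857.
\bibitem{devore} R. A. DeVore, Deterministic constructions of compressed
sensing matrices, \emph{J. Complexity} 23 (2007).
\bibitem{gklo} S. Glock, D. K\"uhn, A. Lo and D. Osthus, The existence of
designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$,
\emph{Mem. Amer. Math. Soc.} 284 (2023).
\bibitem{gj} J. E. Graver and W. B. Jurkat, The module structure of integral
designs, \emph{J. Combin. Theory Ser. A} 15 (1973).
\bibitem{keevash1} P. Keevash, The existence of designs, arXiv:1401.3665.
\bibitem{keevash2} P. Keevash, The existence of designs II, arXiv:1802.05900.
\bibitem{keevash3} P. Keevash, A short proof of the existence of designs,
arXiv:2411.18291.
\bibitem{mr} M. Molloy and B. Reed, \emph{Graph Colouring and the Probabilistic
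Method}, Springer, 2002.
\bibitem{montgomery} R. Montgomery, Fractional clique decompositions of dense
partite graphs, \emph{Combin. Probab. Comput.} 26 (2017).
\bibitem{potapov} V. N. Potapov, Embedding in MDS codes and Latin cubes,
\emph{J. Combin. Des.} 30 (2022).
\bibitem{ges} P. Sasmal, P. Jampana and C. S. Sastry, Sparse recovery
guarantees for block orthogonal binary matrices constructed via Generalized
Euler Squares, arXiv:1907.07396.
\bibitem{source} P. Sasmal, R. R. Naidu, C. S. Sastry and P. V. Jampana,
Deterministic construction of sparse binary and ternary matrices from existing
binary sensing matrices, arXiv:1503.01402.
\end{thebibliography}

\end{document}
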